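# Sensor attack correction by majority vote — the number of observers needed in the noise-free case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observers must take part in a majority vote that corrects sensor attacks on a noise-free autonomous linear system with $N$ sensors and security index $\delta$. The method of Tang, Kuijper, Chong, Mareels and Leckie uses one observer for every set of $k=N+1-\delta$ sensors. For fixed $k\ge4$ we show that $O(N^3)$ of these observers, each with a residual check, correct every attack on fewer than $\delta/2$ sensors. Order $N^3$ of them are necessary if the system meets the Singleton bound. For such systems we also find the optimal order for $k\le3$ and, for fixed $k\ge5$, for every attack size below $\delta/2$. An example shows that the vote can fail without the residual check.

## I. Introduction

Networks that deliver power, water and transport are monitored by many inexpensive sensors, any of which may be taken over by an attacker. Redundancy makes it possible to undo such an attack, but doing so often involves running many observers in parallel.

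For linear time-invariant (LTI) systems, redundancy is measured by the security index $\delta$ of [2]. Tang et al. [1] attach an exact observer to each set of $k=N+1-\delta$ sensors and select the most frequent output. This is the system-theoretic counterpart of the original decoder of Reed and Solomon [3], and it uses $\binom Nk$ observers.

In this paper we ask how many of these observers the vote needs. For fixed $k$, the number required to correct all attacks on fewer than $\delta/2$ sensors has the order shown in Table I. The upper bounds hold for all systems, provided that each observer checks its own residual. The lower bounds hold for systems that meet the Singleton bound, which includes almost every choice of sensors for a given state matrix.

**Table I.** Optimal order of the number of observers, for fixed $k$.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $\delta$ odd | $N$ | $N^2$ | $N^3$ | $N^3$ |
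| $\delta$ even | $N$ | $N$ | $N^2$ | $N^3$ |

Thus the exponent stops growing at three. In the same setting, for fixed $k\ge5$, correcting $t<\delta/2$ attacked sensors takes order $tN^2/(\delta-2t)^2$ observers. The cubic upper bound comes from random sampling. Structured choices can beat sampling when $k\le4$, and the main work is to show that for $k\ge5$ they cannot.

Earlier multi-observer methods include [4], [5], [6], and the complexity of attack correction is studied in [7]. We are not aware of earlier work on the smallest vote, for systems or for Reed–Solomon codes. Section VII-C gives a comparison.

Sections II and III contain the notation and the problem statement. Section IV reduces the problem to a combinatorial condition. Section V constructs small banks of observers, and Section VI analyses their structure. The main theorems are in Section VII, followed by examples in Section VIII and conclusions in Section IX.

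## II. Notation

- $[N]=\{1,\dots,N\}$ is the set of sensors, and $\bar X=[N]\setminus X$. A $k$-set has $k$ elements, and a triple is a 3-set.
- Signals are defined on $\mathbb Z_+$, and $(\sigma y)(\tau)=y(\tau+1)$.
- $\|y\|$ is the number of components of $y$ that are not identically zero.
- $y_J$ and $M_J$ consist of the components of $y$ and the rows of $M$ indexed by $J$.
- A polynomial matrix is left unimodular if it has a polynomial left inverse.
- $\mathbf 1[\cdot]$ is an indicator. Constants in $\Theta_k$ depend only on $k$.

## III. Problem statement

Let $\Sigma$ be a system with nonzero behavior
$$\mathcal B=\{y:\mathbb Z_+\to\mathbb R^N\mid R(\sigma)y=0\},$$
where $R(\xi)$ is a nonsingular real $N\times N$ polynomial matrix. Its security index is $\delta=\min\{\|y\|:0\ne y\in\mathcal B\}$. We receive $r=y+\eta$, with $y\in\mathcal B$ and $\|\eta\|\le t$. Throughout, $1\le t<\delta/2$ and
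$$k=N+1-\delta,\qquad g=\delta-2t,\qquad\text{so that}\quad N=2t+g+k-1 .$$

As in [1], we represent $\mathcal B$ by $y=M(\sigma)\ell$, $D(\sigma)\ell=0$, where $\begin{bmatrix}M\\D\end{bmatrix}$ is left unimodular. Trajectories $y$ then correspond one-to-one to latent signals $\ell$. By [1, Theorem VII.4], every $J\subseteq[N]$ with $|J|\ge k$ admits polynomial matrices with
$$P^J(\xi)M_J(\xi)+Q^J(\xi)D(\xi)=\mathbb I. \tag{1}$$

**Definition III.1 (Bank).** A bank is a nonempty finite list of subsets of $[N]$, each with at least $k$ elements. Repetitions are allowed. The size of the bank is the length of the list.

**Algorithm 1 (Attack correction with a given bank).**

1. For each entry $J$ of the bank, compute $\ell^J=P^J(\sigma)r_J$.
2. If $D(\sigma)\ell^J=0$ and $M_J(\sigma)\ell^J=r_J$, cast a vote for $\ell^J$.
3. Return $M(\sigma)\hat\ell$, where $\hat\ell$ has the most votes.

The *unchecked vote* omits the test in step 2. For the bank of all $k$-sets, it is Algorithm 3 of [1].

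**Definition III.2 (Correction).** A bank corrects $t$ attacks if, whenever $y\in\mathcal B$ and $\|\eta\|\le t$, the true latent signal receives strictly more votes than any other signal.

Our objective is to find the least size of such a bank.

## IV. Attack correction feasibility

For a given bank, let $f(X)$ be the fraction of its entries that are contained in $X$.

**Definition IV.1 (Decisive bank).** A bank is $t$-decisive if
$$f(\bar T)>f(T\cup I)\tag{2}$$
for all disjoint $T,I\subseteq[N]$ with $|T|=t$ and $|I|=k-1$. The least size of a $t$-decisive bank of $k$-sets is denoted by $V(N,k,t)$.

The proof below shows that $\dim\ker R(\lambda)\le k$ for all $\lambda\in\mathbb C$. This is the Singleton bound for systems.

**Definition IV.2 (MDS system).** $\Sigma$ is maximum distance separable (MDS) if $\dim\ker R(\lambda)=k$ for some $\lambda\in\mathbb C$.

**Theorem IV.1 (Correction capability of a bank).** For every system and every choice of the solutions of (1), a $t$-decisive bank corrects $t$ attacks. If $\Sigma$ is MDS, then every bank that corrects $t$ attacks is $t$-decisive. For banks of $k$-sets, this converse also holds for the unchecked vote.

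*Proof.* In Algorithm 1, an entry $J$ votes for the latent signal of $y'\in\mathcal B$ if and only if $r_J=y'_J$. One direction is the test in step 2, and the other follows from (1). No other signal receives votes.

Let $\eta$ be supported in a $t$-set $T$. Then at least a fraction $f(\bar T)$ of the entries vote for $y$. Any other $y'\in\mathcal B$ agrees with $y$ on at most $k-1$ sensors. It therefore agrees with $r$ only within a set $T\cup I$ as in (2). This proves the first statement.

Now fix $\lambda\in\mathbb C$. Let $\mathbb K=\mathbb R$ if $\lambda$ is real and $\mathbb K=\mathbb C$ otherwise, and let $\mathcal C=\ker R(\lambda)\subseteq\mathbb K^N$. For $c\in\mathbb K^N$ put $y^c(\tau)=\operatorname{Re}(\lambda^\tau c)$. This signal has the same support as $c$, and it belongs to $\mathcal B$ if $c\in\mathcal C$. Hence the projection of $\mathcal C$ onto any $k$ coordinates is injective. For an MDS system we choose $\lambda$ so that these projections are bijective.

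Given $T$ and $I$, take a nonzero $c\in\mathcal C$ that vanishes on $I$. All its other coordinates are nonzero. Let $u$ equal $c$ on $T$ and zero elsewhere, and take $y=0$ and $r=\eta=y^u$. Then $r$ agrees with $0$ exactly on $\bar T$, and with $y^c$ exactly on $T\cup I$. Correction therefore requires (2).

Finally, if $|J|=k$, then $u_J$ is the restriction of an element of $\mathcal C$. Every $k$-set thus passes the test for this attack, so the checked and unchecked votes coincide. ∎

**Remark IV.2.** Consider $\sigma x=Ax$, $y=Cx$, where the largest geometric multiplicity of an eigenvalue of $A$ is $\kappa\le N$. For almost every $C$, any $\kappa$ rows of $C$ are injective on every eigenspace of $A$. The Hautus test then gives $k\le\kappa$. Also, $C$ maps an eigenspace of dimension $\kappa$ injectively into some $\ker R(\lambda)$. So for almost every $C$ the system is MDS, with $k=\kappa$.

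**Remark IV.3.** The proof of Theorem IV.1 applies to a linear $[N,k]$ MDS code over any field, where each $k$-set votes for the codeword that it interpolates. Thus $V(N,k,t)$ is also the least number of votes with which the decoder of [3] corrects $t$ errors.

## V. Construction of small banks

### A. Random banks

Define
$$\rho=\binom Nk\Big/\binom{N-t}k,\qquad \gamma=\frac{\max(g,k)}{N-t}.$$
Since $2t\le N-k$, we have $\rho=\prod_{j=0}^{k-1}\frac{N-j}{N-t-j}\le2^k$.

**Theorem V.1 (Random bank).** A list of $L\ge8\rho N/\gamma^2$ independent, uniformly random $k$-sets is $t$-decisive with probability at least $1-(2/e)^N$. In particular,
$$V(N,k,t)\le\lceil2^{k+3}N^3/g^2\rceil .$$

*Proof.* A set of $N-t$ sensors contains a random $k$-set with probability $p=1/\rho$. Let $q$ be the corresponding probability for a set of $t+k-1=N-t-g$ sensors. Then $q/p$ is the probability that a random $k$-subset of an $(N-t)$-set misses $g$ given elements. Hence $q\le(1-\gamma)p$.

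We use the Chernoff bounds [8, Theorem 2.1]: for a binomial variable with mean $\nu$, a deviation of at least $a$ in a given direction has probability at most $\exp(-a^2/2\nu)$ downwards and $\exp(-a^2/(2\nu+2a/3))$ upwards.

Take $a=\gamma pL/2$. A given $(N-t)$-set contains more than $pL-a$ entries, except with probability at most $\exp(-\gamma^2pL/8)\le e^{-N}$. A given $(t+k-1)$-set contains fewer than $pL-a$ entries, with the same bound on the exceptional probability. A union bound over at most $2^N$ sets gives (2). ∎

### B. Structured banks

For a loopless multigraph on $[N]$, let $e(X)$ count the edges inside $X$. Given $T$ and $I$ as in (2), put $S=\overline{T\cup I}$, so that $|S|=t+g$. Let $u(v)$ be the degree of $v$ plus the number of edges from $v$ to $I$. Counting the contribution of each edge gives
$$2e(\bar T)-2e(T\cup I)=\sum_{v\in S}u(v)-\sum_{v\in T}u(v).\tag{3}$$
For a $d$-regular graph, the right side is at least $d(g-k+1)$.

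**Theorem V.2 (Explicit banks).** The following banks are $t$-decisive:

1. all $k$-sets;
2. any $2t+1$ disjoint $k$-sets, if $N\ge(2t+1)k$;
3. the edges of an $N$-cycle, if $(k,g)=(2,2)$;
4. the $N(N-2)/2$ triples that contain an edge of a fixed perfect matching, if $(k,g)=(3,2)$;
5. the $\binom{N/2}2$ unions of two edges of a fixed perfect matching, if $(k,g)=(4,5)$.

*Proof.* Item 1 is the inequality $\binom{N-t}k>\binom{t+k-1}k$ used in [1], [3]. In item 2, at least $t+1$ entries avoid $T$. Every entry inside $T\cup I$ meets $T$, so there are at most $t$ of those. Item 3 follows from (3).

In items 4 and 5, $N$ is even, and the matching satisfies $e(\bar T)\ge N/2-t\ge2$. In item 4, a set $X$ contains $e(X)(|X|-2)$ entries. Here (3) gives $e(\bar T)\ge e(T\cup I)$, while $|\bar T|>|T\cup I|$. In item 5, $X$ contains $\binom{e(X)}2$ entries, and (3) gives $e(\bar T)>e(T\cup I)$. ∎

## VI. Structure of small banks

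In this section we show that, for $k\ge3$, a bank that is much smaller than the random one must resemble items 4 and 5 above.

Fix a $t$-decisive bank whose entries have between $k$ and $s$ elements, where $k\ge3$. Let $E$ be the number of *distinct* entries. Let $\mu(B)$ be the fraction of entries that contain $B$. All fractions count entries with multiplicity.

Let $\varepsilon>0$ be sufficiently small in terms of $s$, and assume that
$$g\le\varepsilon N.\tag{4}$$
Constants in $O(\cdot)$ depend only on $s$, and not on $\varepsilon$. By (4), $1/N\le\varepsilon$ and $t/N=\frac12-O(\varepsilon)$. By (2), $f(T)<f(\bar T)$ for every $t$-set $T$.

**Lemma VI.1 (Small sets of sensors).** If $|G|\le\varepsilon N$, then the fraction of entries that meet $G$ is $O(\varepsilon)$.

*Proof.* Choose a $t$-set $T\supseteq G$ uniformly at random. An entry $J$ lies in $T$ with probability $2^{-|J\setminus G|}+O(\varepsilon)$. It lies in $\bar T$ with probability $2^{-|J|}+O(\varepsilon)$ if it avoids $G$, and with probability zero otherwise. If $\alpha$ is the fraction in question, then
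$$0>\mathbb E[f(T)-f(\bar T)]\ge2^{-s}\alpha-O(\varepsilon).\qquad∎$$

**Lemma VI.2 (Balance).** If $X$ and $X'$ are disjoint sets of $n=\lfloor N/2\rfloor$ sensors, then $|f(X)-f(X')|=O(g/N)$.

*Proof.* We have $0\le N-t-n\le(g+k)/2$. Let $K$ consist of the $N-t-n$ sensors $v\in\bar X$ with the smallest values of $\mu(\{v\})$. These values sum to at most $s$ over all sensors, and $|\bar X|\ge N/2$. So a fraction $O(g/N)$ of the entries meet $K$.

The set $T=\bar X\setminus K$ has $t$ elements and contains $X'\setminus K$. Hence
$$f(X')\le f(T)+O(g/N)\le f(X\cup K)+O(g/N)\le f(X)+O(g/N).$$
The reverse inequality follows by symmetry. ∎

We need the cubic case of Littlewood's mixed-norm inequality [9], [10]. If $H(z)=\sum_{|S|=3}c_S\prod_{i\in S}z_i$ has real coefficients, then
$$\sum_{i=1}^n\Big(\sum_{S\ni i}c_S^2\Big)^{1/2}\le54\max_{z\in[-1,1]^n}|H(z)|.\tag{5}$$
To recall the proof, the trilinear form $\sum c_{\{i,j,l\}}z_iz'_jz''_l$, summed over distinct ordered indices, is bounded by $27\max|H|$ on the cubes, by polarization. Take random signs for $z'$ and $z''$ and the best signs for $z$. Two applications of Khintchine's inequality, with Minkowski's inequality between them, give (5).

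The next lemma is the key step. It says that a sparse family of triples cannot account for many entries.

**Lemma VI.3 (Sparse families of triples).** Let $\mathcal T$ be a family of triples. Suppose that each sensor lies in at most $d_1$ of them, and each pair of sensors in at most $d_2$. Then
$$\sum_{B\in\mathcal T}\mu(B)=O\Big(\frac{g\sqrt{d_1}+d_2}{N}\Big).$$

*Proof.* Take a uniformly random permutation $\pi$ of $[N]$. For $i\le n=\lfloor N/2\rfloor$, call $\pi(2i-1)$ and $\pi(2i)$ *partners*, and put $x_{\pi(2i-1)}=z_i$ and $x_{\pi(2i)}=-z_i$. Call a set *separated* if each of its elements has a partner and that partner is outside the set.

For $z\in\{\pm1\}^n$ let $X(z)=\{v:x_v=1\}$. Only separated entries can lie in $X(z)$. For these,
$$\mathbf 1[J\subseteq X(z)]=2^{-|J|}\prod_{v\in J}(1+x_v).$$
Therefore
$$F(z):=f(X(z))=\sum_{B\text{ separated}}w(B)\prod_{v\in B}x_v,$$
where $w(B)$ is the average, over the entries $J$, of $2^{-|J|}\mathbf 1[J\supseteq B,\ J\text{ separated}]$. Note that $0\le w(B)\le\mu(B)$, and that $w(B)=0$ if $B$ is not separated.

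The polynomial $F$ is multilinear of degree at most $s$. By Lemma VI.2, $F(z)-F(-z)=O(g/N)$ on $\{\pm1\}^n$, and hence on $[-1,1]^n$. Let $H=\sum c_S\prod_{i\in S}z_i$ be the cubic part of $F$. Then $2H(z)$ is the coefficient of $\theta^3$ in $F(\theta z)-F(-\theta z)$. The coefficients of a polynomial of degree at most $s$ are bounded by a constant times its maximum modulus on $[-1,1]$. So $H=O(g/N)$ on $[-1,1]^n$.

For a separated triple $B$ and $Y\subseteq B$, let $B^Y$ be obtained by replacing the elements of $Y$ by their partners. Put
$$c(B)=\sum_{Y\subseteq B}(-1)^{|Y|}w(B^Y).$$
Then $c(B)=\pm c_S$, where $S$ indexes the three pairs of partners that $B$ meets. If $v$ lies in pair $i$, each $S\ni i$ arises from four separated triples through $v$. By Cauchy–Schwarz, the sum of $|c(B)|$ over the separated $B\in\mathcal T$ through $v$ is at most $2\sqrt{d_1}\,(\sum_{S\ni i}c_S^2)^{1/2}$. Summing over $v$ and using (5), we obtain, for every $\pi$,
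$$\sum_{B\in\mathcal T\text{ separated}}|c(B)|=O(g\sqrt{d_1}/N).\tag{6}$$

Since $0\le w\le\mu$, every separated triple satisfies
$$w(B)\le|c(B)|+\sum_{v\in B}\mu(B^{\{v\}})+\mu(B^B).\tag{7}$$
We sum (7) over the separated $B\in\mathcal T$ and take expectations over $\pi$.

- Each entry is separated with probability $1-O(1/N)\ge\frac12$. So the left side gives at least $2^{-s-1}\sum_{B\in\mathcal T}\mu(B)$.
- The first term on the right is bounded by (6).
- The partner of $v$ is a given sensor with probability at most $1/(N-1)$. So $\mu(B^{\{v\}})$ contributes at most $s\,\mu(B\setminus\{v\})/(N-1)$. Each 2-set occurs at most $d_2$ times as $B\setminus\{v\}$, and $\mu$ sums to at most $s^2$ over all 2-sets. The total is $O(d_2/N)$.
- $B^B$ is a given triple with probability $O(N^{-3})$, and $\mu$ sums to at most $s^3$ over all triples. Since $|\mathcal T|\le d_2N^2$, the last term also totals $O(d_2/N)$.

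Together these estimates prove the lemma. ∎

Given a graph $\Gamma$ on $[N]$, call an entry *matched* if it has three elements and spans exactly one edge, or has four elements and spans exactly two edges, these being disjoint.

**Theorem VI.4 (Structure of a small bank).** Under the assumptions of this section, suppose that $E\le\varepsilon^3N^3/g^2$. Then there is a graph $\Gamma$ of maximum degree $O(\varepsilon N)$ for which all but a fraction $O(\varepsilon)$ of the entries are matched.

*Proof.* Let $G$ be the set of sensors that lie in more than $sE/(\varepsilon N)$ distinct entries. Then $|G|\le\varepsilon N$, so by Lemma VI.1 a fraction $O(\varepsilon)$ of the entries meet $G$. Let $\mathcal S$ be the family of triples contained in entries that avoid $G$. Each sensor lies in at most
$$d_1=\frac{s^3E}{\varepsilon N}\tag{8}$$
triples of $\mathcal S$. By assumption, $d_1\le s^3\varepsilon^2N^2/g^2$.

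Join two sensors in $\Gamma$ if they lie together in more than $\varepsilon N$ triples of $\mathcal S$. The maximum degree of $\Gamma$ is $\Delta\le2d_1/(\varepsilon N)=O(\varepsilon N)$.

Let $\mathcal T$ consist of the triples of $\mathcal S$ that do not span exactly one edge of $\Gamma$. A pair $\{a,b\}$ lies in at most $\varepsilon N$ triples of $\mathcal S$ that span no edge. It lies in at most $2\Delta$ triples that span two or more edges, because the third sensor must be adjacent to $a$ or $b$. Thus Lemma VI.3 applies with $d_2=O(\varepsilon N)$, and a fraction $O(\varepsilon)$ of the entries contain a triple of $\mathcal T$.

In each remaining entry, every triple spans exactly one edge. The edges inside such an entry are therefore disjoint. With five or more elements, or with four elements and at most one edge, some triple would span no edge. So the entry is matched. ∎

## VII. The optimal number of observers

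By Theorem IV.1, $V(N,k,t)$ observers on $k$-sets suffice for every system, and fewer never suffice for an MDS system. We note that every $t$-decisive bank has
$$E\ge t+1,\tag{9}$$
since otherwise some $t$-set $T$ meets all entries and $f(\bar T)=0$.

### A. Arbitrary attack size

**Theorem VII.1 (Optimal bank size for $k\ge5$).** For fixed $k\ge5$ and all $N$ and $t$ with $1\le t<\delta/2$,
$$V(N,k,t)=\Theta_k\Big(\frac{tN^2}{(\delta-2t)^2}\Big).$$
The lower bound also holds for the number of distinct entries of any $t$-decisive bank whose entries have at most $s$ elements, with a constant depending on $s$.

*Proof.* If $N\ge(2t+1)k$, item 2 of Theorem V.2 gives the upper bound. Otherwise $N<3kt$, and Theorem V.1 gives it.

For the lower bound, fix $\varepsilon$ sufficiently small in terms of $s$. If $g>\varepsilon N$, then (9) gives $E>\varepsilon^2tN^2/g^2$. If $g\le\varepsilon N$, then $E>\varepsilon^3N^3/g^2$ by Theorem VI.4, because an entry with five or more elements is never matched. ∎

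In particular, Algorithm 1 cannot reach a lower order by giving observers unequal integer weights, or by letting each read a bounded number of extra sensors. The condition $k\ge5$ is sharp: for $k=4$ and $g=5$, item 5 of Theorem V.2 uses only $O(N^2)$ observers.

### B. Full correction capability

We now take $t=\lfloor(\delta-1)/2\rfloor$. Then $g=1$ for odd $\delta$, and $g=2$ for even $\delta$.

**Theorem VII.2 (Optimal bank size at full capability).** For fixed $k$, $\delta\ge3$ and $t=\lfloor(\delta-1)/2\rfloor$, the order of $V(N,k,t)$ is as in Table I. For $k\ge3$ the lower bounds extend to banks with entries of bounded size, as in Theorem VII.1.

*Proof.* The upper bounds follow from Theorem V.1 and items 1, 3 and 4 of Theorem V.2. For the lower bounds we may assume that $N$ is large, so that (4) holds. The case $k=1$ follows from (9), and $k\ge5$ from Theorem VII.1. Three cases remain.

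*Case 1: $(k,g)$ is $(3,1)$, $(4,1)$ or $(4,2)$.* Suppose that $E\le\varepsilon^3N^3/g^2$, and let $\Gamma$ be the graph of Theorem VI.4. We construct two attacks that the bank cannot both correct.

Choose disjoint sets $I,I',K$ of sizes $k-1,k-1,g$ uniformly at random, and let $Z$ be their union. Let $U$ be the set of neighbors of $I$ outside $Z$. Let $U'$ be the set of neighbors of $I'$ outside $Z\cup U$. Both have $O(\varepsilon N)$ elements. Choose a $t$-set $T$ uniformly among those that contain $U$ and avoid $Z\cup U'$. Put $X=\overline{T\cup K}$. Then $|X|=t+k-1$ and $X\supseteq I\cup I'$.

Apply (2) to the pairs $(T,I)$ and $(X\setminus I',I')$ and add. For every outcome, the average over the entries $J$ of
$$\chi_J=\mathbf 1[J\subseteq X\cup K]-\mathbf 1[J\subseteq X]+\mathbf 1[J\subseteq T\cup K\cup I']-\mathbf 1[J\subseteq T\cup I]$$
is positive. We show that its expectation is negative.

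If $J$ avoids $Z$, then $\chi_J=0$. Hence $\mathbb E\chi_J=O(1/N)$ for every entry. The event $|J\cap Z|\ge2$ contributes $O(N^{-2})$.

Let $J$ be matched and $v\in J$. Condition on $v$ lying in a specified one of $K,I',I$. With probability $1-O(\varepsilon)$, no other element of $Z$ lies in $J$ or has a neighbor in $J$. In that event, $J\setminus\{v\}$ avoids $Z\cup U\cup U'$, with one exception: a neighbor of $v$ in $J$ lies in $U$ if $v\in I$, and in $U'$ if $v\in I'$.

Given $I,I',K$, any $j\le3$ sensors outside $Z\cup U\cup U'$ all lie in $T$ with probability $2^{-j}+O(\varepsilon)$, and the same holds for $X$. Write $J'=J\setminus\{v\}$. The last two columns below give the conditional expectation of $2^{|J|-1}\chi_J$, up to $O(\varepsilon)$.

| Event | Probability | $\chi_J$ | $v$ has no neighbor in $J$ | $v$ has a neighbor in $J$ |
|---|---|---|---|---|
| $v\in K$ | $g/N$ | $\mathbf 1[J'\subseteq X]+\mathbf 1[J'\subseteq T]$ | $2$ | $2$ |
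| $v\in I'$ | $(k-1)/N$ | $\mathbf 1[J'\subseteq T]$ | $1$ | $0$ |
| $v\in I$ | $(k-1)/N$ | $-\mathbf 1[J'\subseteq T]$ | $-1$ | $-2$ |

If $h$ elements of $J$ have a neighbor in $J$, then summing over $v$ gives
$$\mathbb E\chi_J=\frac{2^{2-|J|}}N\big(g|J|-(k-1)h\big)+O(\varepsilon/N).$$
Here $(|J|,h)$ is $(3,2)$ or $(4,4)$, and the former occurs only for $k=3$. In each of our cases, $g|J|-(k-1)h\le-1$. All but a fraction $O(\varepsilon)$ of the entries are matched, so the expected average of $\chi_J$ is at most $(-\frac14+O(\varepsilon))/N$. This is negative for small $\varepsilon$, a contradiction.

*Case 2: $(k,g)=(3,2)$.* Suppose that $E\le\varepsilon^2N^2$. Define $G$ and $\mathcal S$ as in the proof of Theorem VI.4. By (8), Lemma VI.3 applies to all of $\mathcal S$, with $d_1=d_2=s^3\varepsilon N\ge1$. Every entry meets $G$ or contains a triple of $\mathcal S$. Lemmas VI.1 and VI.3 then give $1=O(\varepsilon)$, a contradiction for small $\varepsilon$.

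*Case 3: $(k,g)=(2,1)$.* The bank is a multigraph with $L$ edges on $N=2t+2$ vertices. Fix distinct vertices $v$ and $i$. Let $I=\{i\}$, and let $T$ consist of $v$ and $t-1$ random vertices among the other $2t$. The expectation of (3) is positive, so
$$\deg v\le u(v)<\frac1t\sum_{v'\ne i,v}u(v')\le\frac{2L}t.\tag{10}$$

Let $\mathcal N_i$ consist of $i$ and its neighbors. Suppose that $|\mathcal N_i|\le N/4$ for all $i$. Let $W_0$ consist of the $N/2$ vertices of largest degree. Choose $i$ uniformly at random. Form an $N/2$-set $W$ from $W_0\cup\mathcal N_i$ by deleting $|\mathcal N_i\setminus W_0|$ uniformly random elements of $W_0\setminus\mathcal N_i$.

At most half of $W_0\setminus\mathcal N_i$ is deleted, so each vertex of $W_0$ lies in $W$ with probability at least $\frac12$. Any other vertex $v$ does so with probability $|\mathcal N_v|/N\le\frac14$. If $\nu$ is the smallest degree in $W_0$, then
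$$2\,\mathbb E[e(W)-e(\bar W)]=\sum_v\big(2\Pr[v\in W]-1\big)(\deg v-\nu)\ge0 .$$
Take an outcome with $e(W)\ge e(\bar W)$, and put $T=W\setminus\{i\}$ and $I=\{i\}$. Since $i$ has no neighbor in $\bar W$, we get $e(\bar T)=e(\bar W)\le e(T\cup I)$. This contradicts (2).

Hence some degree exceeds $N/4-1$, and (10) gives $L>t(N-4)/8$. ∎

### C. Comparison with the literature

The closest works are [1] and [3], which use all $\binom Nk$ sets. For fixed $k$ and MDS systems, Theorem VII.2 shows that this has optimal order exactly when $k=1$, or when $k\in\{2,3\}$ and $\delta$ is odd.

Liu [6] also looks for repeated estimates among all sensor sets of a given size, and notes that coincident wrong estimates can defeat such a search. Testing a set of sensors for consistency, as in step 2, is standard; see for example [4]. Mao et al. [7] show that state reconstruction is NP-hard in general, and give a polynomial-time method when each eigenvalue is observable from $2t+1$ individual sensors. That hypothesis fails for MDS systems with $k\ge2$ and scalar sensors.

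Our lower bounds concern voting, and do not apply to arbitrary correction methods. A method that compares each candidate with all $N$ received signals needs only $f(\bar T)>0$. This covering idea underlies information set decoding [11] and the set cover approach of [5]. A union bound shows that $\lceil\rho N\rceil$ sets achieve it. For fixed $k\ge4$, deciding by vote at full capability therefore costs a factor of order $N^2$ in observers.

The proof of Lemma VI.3 draws on hypergraph discrepancy. Random signs followed by optimal signs appear in Erdős and Spencer [12], and alternating sums over paired vertices in Bollobás and Scott [13]. See [14] for recent results. The usual discrepancy compares $f(X)$ with its mean, whereas a vote compares $f(X)$ with $f(\bar X)$. The distinction matters: a perfect matching has large discrepancy, yet it has equally many edges on the two sides of every bisection.

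## VIII. Examples

### A. Example 1

This example shows why Algorithm 1 includes a check. Let $\mathcal B$ consist of the signals
$$y(\tau)=\alpha\,(1,1,1,0,0)^T+\beta(-1)^\tau(1,0,0,1,1)^T,\qquad\alpha,\beta\in\mathbb R .$$
Here $N=5$ and $\delta=k=3$. Sensor 1 alone determines $\alpha$ and $\beta$, so (1) is solvable for $J=\{1\}$ in any representation of the kind used in Section III. For $\ell(\tau)=(\alpha,\beta(-1)^\tau)^T$, one solution has $P^{\{1\}}(\xi)=\frac12(1+\xi,\,1-\xi)^T$. Padding with zero columns gives a solution of (1) for each of the six triples that contain sensor 1.

Now add the constant signal $1$ to sensor 1. These six observers all report the trajectory $(\alpha+1,\beta)$. Only the other four report $(\alpha,\beta)$, so the unchecked vote fails although $\|\eta\|=1<\delta/2$.

Thus Theorem VII.5 of the arXiv version of [1] needs a condition on the choice of the $P^J$. Its counting argument requires each observer's output to be consistent with its input, which is what step 2 enforces. With the check, only $\{1,4,5\}$ casts a wrong vote, and the true trajectory wins by four votes to one.

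### B. Example 2

Let $N=100$ and $\delta=91$, so that $k=10$ and $t=45$. The bank of all $k$-sets has about $1.7\times10^{13}$ observers. Here $\rho<592$ and $\gamma=10/55$. By Theorem V.1, $1.5\times10^7$ random sets suffice, except with probability below $10^{-13}$. This probability concerns only the choice of the bank. A successful choice corrects every attack on at most 45 sensors, for every system with these parameters.

## IX. Conclusions and future work

For noise-free MDS systems and fixed $k=N+1-\delta$, we determined the order of the smallest vote that corrects all attacks on fewer than $\delta/2$ sensors. It is $N^3$ for every $k\ge4$. For fixed $k\ge5$ we also determined how it decreases with the attack size. The same banks work for all systems with the given $N$ and $\delta$.

Several questions remain open. Our cubic banks for $k\ge4$ are random, and an explicit construction would be useful. We have not determined the optimal dependence on $k$, or whether observers that read an unboundedly growing number of sensors allow a smaller vote. The noisy case also remains to be studied.

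## References

[1] Z. Tang, M. Kuijper, M. Chong, I. Mareels and C. Leckie, "Linear system security — detection and correction of adversarial attacks in the noise-free case," arXiv:1711.05400, 2017.

[2] M. S. Chong and M. Kuijper, "Vulnerability of linear systems against sensor attacks — a system's security index," arXiv:1602.06594, 2016.

[3] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. SIAM* 8, 1960.

[4] M. S. Chong, M. Wakaiki and J. P. Hespanha, "Observability of linear systems under adversarial attacks," *Proc. American Control Conference*, 2015.

[5] A.-Y. Lu and G.-H. Yang, "Secure switched observers for cyber-physical systems under sparse sensor attacks: a set cover approach," *IEEE Trans. Automatic Control* 64, 2019.

[6] W. Liu, "State reconstruction under malicious sensor attacks," arXiv:2504.18921, 2025.

[7] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

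[8] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley, 2000.

[9] J. E. Littlewood, "On bounded bilinear forms in an infinite number of variables," *Quart. J. Math.* 1, 1930.

[10] H. F. Bohnenblust and E. Hille, "On the absolute convergence of Dirichlet series," *Ann. of Math.* 32, 1931.

[11] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Information Theory* 8, 1962.

[12] P. Erdős and J. Spencer, "Imbalances in $k$-colorations," *Networks* 1, 1971/72.

[13] B. Bollobás and A. Scott, "Intersections of hypergraphs," arXiv:1408.6348, 2014.

[14] E. Räty and I. Tomon, "Bisection width, discrepancy, and eigenvalues of hypergraphs," arXiv:2409.15140, 2024.
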